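# The likelihood ratio test for homogeneity in Gaussian mixtures: exact rate of convergence with a structural parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test (LRT) of one univariate Gaussian distribution against a mixture of at most $q$ Gaussian distributions with a common variance. The means and the variance range over compact intervals, with the true values in their interiors. For unknown variance and fixed finite $q\ge2$, we identify the limit law and expand the null distribution function with a correction of order $n^{-1/(2q)}$. The coefficient is analytic and not identically zero. Hence, outside a discrete set of nominal levels, the test calibrated by its limit law has a level error of exact order $n^{-1/(2q)}$. The limit law itself differs from the one given for this example by Azaïs, Gassiat and Mercadier. For known variance, the error at any positive threshold is $O(n^{-1/2+\kappa})$ for all $\kappa>0$ and all $q$, including $q=\infty$.

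**Mathematics Subject Classification.** 62F05, 62E20, 62H30.

*Keywords and phrases.* Likelihood ratio test, mixture models, structural parameter, rate of convergence, tangent cone.

## 1. Introduction

### 1.1. Motivations and aims

Let $\varphi$ be the standard Gaussian density. Let $\mathcal G_q$ be the set of probability measures on $\mathcal Z\subset\mathbb R$ with at most $q$ atoms, and $\mathcal G_\infty$ the set of all probability measures on $\mathcal Z$. Consider the densities
$$p_{\eta,s}(x)=\int\frac1\sigma\,\varphi\Big(\frac{x-z}{\sigma}\Big)\,d\eta(z),\qquad \sigma^2=1-s\in\mathcal H .$$
The variance is the structural parameter. We work throughout under the following null hypothesis, written after an affine change of the data.

**Assumption 1.** *The observations $X_1,\dots,X_n$ are i.i.d. with density $\varphi$. The sets $\mathcal Z$ and $\mathcal H\subset(0,\infty)$ are compact intervals, whose interiors contain $0$ and $1$ respectively.*

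With $\ell_n(\eta,s)=\sum_i\log (p_{\eta,s}/\varphi)(X_i)$, the LRT statistic for homogeneity is
$$\Lambda_n=2\Big(\sup_{\eta\in\mathcal G_q,\;s}\ell_n(\eta,s)-\sup_{\eta\in\mathcal G_1,\;s}\ell_n(\eta,s)\Big).$$
We write $\Lambda_n^0$ for the same statistic with $s$ fixed at $0$.

Azaïs, Gassiat and Mercadier [2] treat the cases with and without structural parameter by one method. They approximate the statistic, up to $o_{\mathbb P}(1)$, by a supremum over normalized scores, and they propose to tabulate the limit. Our aim is to determine how far this $o_{\mathbb P}(1)$ can be improved. The two cases behave very differently.

For known variance, $2\le q\le\infty$, $x>0$ and $\kappa>0$, we prove
$$\mathbb P(\Lambda_n^0>x)=\mathbb P(\Lambda^0>x)+O(n^{-1/2+\kappa}),\tag{1.1}$$
where $\Lambda^0$ has the limit law. For unknown variance and $2\le q<\infty$, we find the limit $\Lambda$ and prove
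$$\mathbb P(\Lambda_n>x)=\mathbb P(\Lambda>x)+g(x)\,n^{-1/(2q)}+o(n^{-1/(2q)}).\tag{1.2}$$
Here $g$ is an explicit Gaussian integral whose zeros in $(0,\infty)$ are isolated. The rate is thus $n^{-1/4}$ for two components and $n^{-1/6}$ for three, and no polynomial rate is valid for all $q$.

### 1.2. Intuition

Let $S$ be the set of functions $p_{\eta,s}/\varphi-1$. The limit law comes from two approximations: the empirical process is replaced by a Gaussian one, and $\sqrt n\,S$ is replaced by the tangent cone of $S$ at $0$. The first costs about $n^{-1/2}$ in both cases.

When the variance is unknown, part of it can be transferred to the mixing distribution. Take for $\eta$ the $q$-point Gauss quadrature of $\mathcal N(0,s)$. The first nonzero Hermite coefficient of $p_{\eta,s}/\varphi-1$ has degree $2q$ and size $s^q$, and the next has size $s^{q+1}$. At distance $n^{-1/2}$ from the null, the model therefore makes an angle of order $s\asymp n^{-1/(2q)}$ with its tangent.

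Two things remain to be shown. First, no configuration of colliding atoms and vanishing weights gives a larger angle. We obtain this from Stein's identity, without classifying the configurations. Second, the effect of the angle does not average out. It would do so if the quadrature directions were the only ones, and it survives because they compete with the other directions for the maximum.

### 1.3. Related questions

General limit theorems under loss of identifiability are in [2, 5, 7, 11]. Recent work treats nonparametric alternatives [16] and tangent sets of strongly identifiable mixtures [9].

For unknown variance and $q=2$, Chen and Chen [3] found that the limit is the maximum of a chi-square term and a supremum. They state the first term as a $\chi^2_2$. In our formula it has law $\frac12\chi_1^2+\frac12\chi^2_2$, which Qin and Smith [13] obtained for weights bounded away from zero. Kasahara and Shimotsu [8] treat one additional component in any dimension, and point out that normal mixtures violate the assumptions of the earlier general results. We show that the formula of [2, Sect. 4.3.1] has to be modified for every $q\ge2$.

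Error bounds for the LRT are available in regular models, see [1]. For singular models, the role of the tangent cone is explained in [6], and the two approximations of Section 1.2 are separated in [12]. We know of no earlier exact rate for the null distribution of an unrestricted mixture LRT.

The use of Hermite moments with unknown variance goes back to Lindsay [10]. The quadrature example and the first inequality of Lemma 1 underlie the rate $n^{-1/(2q)}$ found by Wu and Yang [14] for estimating the variance. Slow estimation does not by itself imply (1.2): with known variance the mixing distribution is also estimated slowly, and yet (1.1) holds.

We do not evaluate $g$ at conventional levels, where it may be small, and we do not exclude isolated zeros.

### 1.4. Roadmap

Section 2 quantifies the two approximations and describes the tangent cones. Section 3 proves (1.1). Section 4 gives the limit law with structural parameter, the expansion (1.2) and the lower bound. Four technical proofs are deferred to Section 5.

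## 2. Approximations of the LRT statistic

### 2.1. Hermite coordinates

Define polynomials $H_k^s$ by $e^{tz-st^2/2}=\sum_kH_k^s(z)t^k/k!$. The functions $e_k=H_k^1/\sqrt{k!}$ form an orthonormal basis of $L^2(\varphi)$. For $|s|<1$,
$$v=v(\eta,s):=\frac{p_{\eta,s}}{\varphi}-1=\sum_{k\ge1}v_ke_k,\qquad \sqrt{k!}\,v_k=h_k:=\eta(H_k^s).$$
We identify functions with their coefficient sequences, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $\ell^2$ product and norm. Fix $B\ge8$ and set
$$|u|=\sup_{k\ge1}B^k|u_k|,\qquad |w|_*=\sum_{k\ge1}B^{-k}|w_k| .$$
Then $\|u\|\le|u|$ and $|\langle w,u\rangle|\le|w|_*|u|$. Positive constants $c,C$ may depend on $q,\mathcal Z,\mathcal H,B$. For a small $s_0>0$, let
$$S=\{v(\eta,s):\eta\in\mathcal G_q,\ |s|\le s_0\}\quad(1\le q<\infty),\qquad S^0=\{v(\eta,0):\eta\in\mathcal G_q\}\quad(1\le q\le\infty).$$

A real polynomial $f$, possibly depending on $\eta$, $s$ and an index $k$, is called *tame* if $|f(z)|\le Ce^{C|z|^2}$ on $\mathbb C$, uniformly in these parameters. Sums, products and derivatives of tame polynomials are tame. So are the remainder and the quotient on division by a monic polynomial of degree at most $2q$ with roots in $\mathcal Z$, by Hermite's contour formula and the maximum principle.

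The polynomials $f_k=(2B)^kH_k^s/\sqrt{k!}$ are tame. Indeed, let $\xi$ be standard Gaussian. From $H_k^s(z)=\mathbb E(z+i\sqrt s\,\xi)^k$ we get $|H_k^s(z)|\le(|z|+\sqrt{k|s|})^k$. For $|s|\le1/(16eB^2)$ it follows that
$$|f_k(z)|\le\big(\tfrac12+2B\sqrt{e/k}\,|z|\big)^k\le \exp(2eB^2|z|^2).$$

Define two functionals on polynomials,
$$\gamma(f)=\mathbb Ef(\sqrt s\,\xi),\qquad L=\eta-\gamma,$$
where $\sqrt s$ is imaginary if $s<0$. They satisfy
$$\gamma(zf)=s\gamma(f'),\qquad L(1)=0,\qquad L(H_k^s)=h_k\quad(k\ge1).\tag{2.1}$$
Only finitely many tame families occur below. We choose $s_0$ so small that $[1-s_0,1+s_0]\subset\mathcal H$ and that $\mathbb E|f(\sqrt s\,\xi)|^2\le C$ on each of these families.

**Lemma 1.** *Let $v(\eta,s)\in S$, $\varepsilon=\|v\|$, and let $f$ be tame. Then*
$$|s|^q\le C\varepsilon,\qquad s\ge-C\varepsilon,\qquad \eta(z^{2q})\le C\varepsilon,\qquad |L(f)|\le C\varepsilon .$$
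*In particular $|v_k|\le C(2B)^{-k}\|v\|$. This last bound also holds on $S^0$ for $q=\infty$.*

*Proof.* By (2.1), $L=O(\varepsilon)$ on polynomials of degree at most $2q$ with bounded coefficients. Let $P$ be monic of degree $q$, with roots in $\mathcal Z$, and vanishing on the support of $\eta$. If $s\ge0$, then $q!\,s^q\le\gamma(P^2)=-L(P^2)\le C\varepsilon$. If $s<0$, then $h_2=\eta(z^2)-s\ge|s|$. In both cases $\eta(z^{2q})=L(z^{2q})+O(|s|^q)=O(\varepsilon)$.

Write $f$ as a polynomial of degree less than $2q$ plus $z^{2q}f_1$, with $f_1$ tame. Both $\eta(z^{2q}f_1)$ and $\gamma(z^{2q}f_1)$ are $O(\varepsilon)$, so $L(f)=O(\varepsilon)$. Taking $f=f_k$ bounds $v_k$. When $s=0$ we have $\eta(z^2)=h_2$, and the argument works for any $\eta$ with $z^2$ in place of $z^{2q}$. ∎

The norms $|\cdot|$ and $\|\cdot\|$ are therefore equivalent on multiples of elements of $S$. Bounded sets of such multiples are relatively compact for $|\cdot|$, and on them coordinatewise convergence implies convergence in norm. In particular $S$ is compact.

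The *tangent cone* $T$ is the set of limits of sequences $v^{(j)}/t_j$ with $v^{(j)}\in S$ and $t_j\downarrow0$. It is closed and does not depend on $B$ or $s_0$. Put
$$F_w(u)=2\langle w,u\rangle-\|u\|^2,\qquad M(t,w)=\sup_{u\in S/t}F_w(u),\qquad M(0,w)=\sup_{u\in T}F_w(u).$$
Since $F_w(0)=0$, these suprema may be restricted to $|u|\le C|w|_*$. Define $T^0$ and $M^0$ from $S^0$ in the same way.

### 2.2. Gaussian approximation

Let $\widehat W_k=n^{-1/2}\sum_ie_k(X_i)$, and let $W=(W_k)_{k\ge1}$ be a sequence of i.i.d. standard Gaussian variables. The next two statements are proved in Section 5.

**Proposition 1.** *Let $0<\kappa<1/4$ and let $B$ be large enough. For each $n$, the sample and $W$ can be coupled so that, with probability $1-O(1/n)$,*
$$|W|_*\le n^\kappa,\qquad|\widehat W-W|_*\le n^{\kappa-1/2},\qquad\Big|2\sup_{\eta\in\mathcal G_q,\;s}\ell_n(\eta,s)-M(n^{-1/2},W)\Big|\le n^{\kappa-1/2}.$$
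*The same coupling serves for each finite $q$, and also, with $s=0$ and $M^0$, for each $q\le\infty$.*

**Lemma 2.** *Let $\mathcal D$ be a set of unit vectors of $\ell^2$, bounded for $|\cdot|$, and let $Y=\sup_{d\in\mathcal D}\langle W,d\rangle_+^2$. Uniformly in $\tau>0$, $R\ge0$ and $x$ in a compact subset of $(0,\infty)$,*
$$\mathbb P\big(|Y-x|\le\tau(1+|W|_*)^3,\ |W|_*\ge R\big)\le C\tau e^{-cR^2}.$$

### 2.3. Distance to the tangent cone

The following lemma says that the radial direction is almost tangent to the model. It is uniform over all positions and weights of the atoms.

**Lemma 3.** *Let $v=v(\eta,s)\in S$ with $|s|<s_0$, and let $\varepsilon=\|v\|$. There is a curve $v(\tau)$ in $S$, defined for $\tau$ near $0$ and differentiable at $0$, such that $v(0)=v$ and*
$$|\dot v(0)-v|\le C\varepsilon(|s|+\varepsilon).$$
*If $s=0$, the curve can be taken in $S^0$.*

*Proof.* Let $P=\prod(z-z_i)$, the product being over the distinct atoms of $\eta$ interior to $\mathcal Z$. Let $Q=\prod(1-z/z_i)$, over the atoms at the endpoints of $\mathcal Z$. Put $\Omega=P^2Q$.

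**Step 1.** Move the weights, the interior atoms and $s$ linearly in $\tau$, keeping total mass one. Since $\partial_sH_k^s=-\frac12(H_k^s)''$,
$$(2B)^k\,\dot v_k(0)=J(f_k)+a\,\eta(f_k'').$$
Here $a=-\dot s/2$ is arbitrary, and $J$ is an arbitrary linear functional vanishing on constants and on multiples of $\Omega$. Tameness bounds the second derivatives in $\tau$ uniformly in $k$, so the curve is differentiable for $|\cdot|$.

Given $a$, put $L_a(f)=L(f)-a\eta(f'')$ and choose $J(f)=L_a(f\bmod\Omega)$. Then $(2B)^k(v_k-\dot v_k(0))=L_a(\Omega g_k)$, where the quotient $g_k$ of $f_k$ by $\Omega$ is tame. It suffices to find $a$, with $|a|\le|s|/2$, such that
$$L_a(\Omega g)=O(|s|\varepsilon+\varepsilon^2)\quad\text{for tame }g.\tag{2.2}$$

**Step 2.** Let $f$ be tame. By Lemma 1 the endpoints of $\mathcal Z$ carry mass $O(\varepsilon)$. Hence $\eta(Pf)=O(\varepsilon)$, and so $\gamma(Pf)=O(\varepsilon)$. By (2.1),
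$$\gamma(zP^2f)=s\gamma\big((P^2f)'\big)=O(|s|\varepsilon).\tag{2.3}$$
Let $Df=zf-sf'$. Since $\gamma(Df)=0$, we have $\eta(Df)=O(\varepsilon)$. Applied to $Pf$, this gives $s\,\eta(P'f)=O(\varepsilon)$. Now $(P'^2f)'$ is $P'$ times a tame polynomial, so
$$\eta(zP'^2f)=\eta\big(D(P'^2f)\big)+s\,\eta\big((P'^2f)'\big)=O(\varepsilon).$$
As $(zP^2f)''-2zP'^2f$ is $P$ times a tame polynomial, we obtain
$$\eta\big((zP^2f)''\big)=O(\varepsilon).\tag{2.4}$$

**Step 3.** Write $\Omega g=g(0)P^2+zP^2f$ with $f$ tame. Note that $\eta((P^2)'')=2\gamma(P'^2)+O(\varepsilon)$ and $\eta(\Omega g)=0$. For $|a|\le|s|/2$, (2.3) and (2.4) give
$$L_a(\Omega g)=-g(0)\big[\gamma(P^2)+2a\gamma(P'^2)\big]+O(|s|\varepsilon).$$
If $s\ge0$, the Gaussian Poincaré inequality gives $0\le\gamma(P^2)-\gamma(P)^2\le s\gamma(P'^2)$. Some $a\in[-s/2,0]$ therefore makes the bracket equal to $\gamma(P)^2=O(\varepsilon^2)$.

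If $s<0$, then $s=O(\varepsilon)$ and $\gamma(P^2)-\gamma(P)^2=s\gamma(P'^2)+O(s^2)$. The choice $a=-s/2$ again makes the bracket $O(\varepsilon^2)$. This proves (2.2), with $a=0$ when $s=0$. ∎

Distances below refer to $|\cdot|$.

**Proposition 2.** *Let $q<\infty$ and $d_u(t)=\operatorname{dist}(u,S/t)$. If $t|u|\le c$, then*
$$|d_u(t)-\operatorname{dist}(u,T)|\le C|u|\,(t|u|)^{1/q}.\tag{2.5}$$
*Consequently, if $t|w|_*\le c$,*
$$|M(t,w)-M(0,w)|\le Ct^{1/q}(1+|w|_*)^3.\tag{2.6}$$
*For $S^0$, $T^0$ and $M^0$, both bounds hold with $1/q$ replaced by $1$.*

*Proof.* The function $d_u$ is locally Lipschitz. Let $v(\eta,s)/t$ be a point of $S/t$ nearest to $u$. Since $0\in S$, we have $|v|\le2t|u|$, and so $|s|<s_0$ if $c$ is small. Use $v(\tau)/(t(1+\tau))$ from Lemma 3 to bound $d_u(t(1+\tau))$, for both signs of $\tau$. At points of differentiability this gives
$$|t\,d_u'(t)|\le C|u|\,(|s|+t|u|).\tag{2.7}$$
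By Lemma 1 the right side is at most $C|u|(t|u|)^{1/q}$. Thus $d_u$ has a limit at $0$, which equals $\operatorname{dist}(u,T)$ by compactness. Integration gives (2.5).

For (2.6), apply (2.5) to a maximizer of $F_w$ in $S/t$ and to one in $T$. On the relevant ball, $F_w$ has Lipschitz constant $C|w|_*$. For $S^0$, take $s=0$ in (2.7). ∎

### 2.4. Sets of scores

Let $\psi_r(z)=\sum_{k\ge2r}z^{k-2r}e_k/\sqrt{k!}$. For $1\le r\le q$, let $T_r$ be the set of vectors
$$\sum_{k=1}^{2r-1}a_ke_k-b\,e_{2r}+\int\psi_r\,d\nu .\tag{2.8}$$
Here the $a_k$ are real and $\nu$ is a finite nonnegative measure on $\mathcal Z$ with at most $q-r$ support points. The coefficient $b$ is real if $r=1$ and nonnegative if $r\ge2$. The set $T_r$ corresponds to $r$ atoms forming a quadrature near the origin.

**Proposition 3.** *For $q<\infty$, we have $T=T_1\cup\dots\cup T_q$, and $T^0$ is the set of vectors (2.8) with $r=1$ and $b=0$.*

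The proof is in Section 5. For $q=1$, Propositions 2 and 3 give, when $t|w|_*\le c$,
$$M(t,w)=w_1^2+w_2^2+O\big(t(1+|w|_*)^3\big),\qquad M^0(t,w)=w_1^2+O\big(t(1+|w|_*)^3\big).\tag{2.9}$$

## 3. Mixtures without structural parameter

Let $\Lambda^0$ be the supremum of $\langle W,u\rangle_+^2$ over unit vectors $u=\int\psi_1d\nu$, where $\nu\ge0$ has at most $q-1$ support points. There is no restriction on the support when $q=\infty$.

**Theorem 1.** *Under Assumption 1, for $2\le q\le\infty$ and $\kappa>0$, (1.1) holds uniformly for $x$ in compact subsets of $(0,\infty)$.*

*Proof.* We first extend (2.6), with exponent $1$, to $M^0$ with $q=\infty$. Consider the closed cone of all vectors $u=ae_1+\int\psi_1d\nu$ with $\nu\ge0$. It contains $S^0$, as is seen by taking $\nu=z^2\eta$.

Conversely, such a $u$ is an average of the vectors $ae_1+\nu(\mathcal Z)\psi_1(z)$. These have norm $O(|u|)$ and belong to the cone $T^0$ for two components. Since $S^0$ is convex, Proposition 2 for two components gives $\operatorname{dist}(u,S^0/t)\le Ct|u|^2$ when $t|u|\le c$. The cone under consideration is therefore $T^0$, and the bound on $M^0$ follows as before.

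For every $q$ we have $M^0(0,W)=W_1^2+\Lambda^0$. By Proposition 1 and (2.9),
$$|\Lambda^0_n-\Lambda^0|\le Cn^{\kappa-1/2}(1+|W|_*)^3$$
with probability $1-O(1/n)$. Lemma 2 with $R=0$ concludes the proof. ∎

For $q=\infty$, this supplies a rate in Theorem 3 of [2].

## 4. Finite mixtures with structural parameter

### 4.1. Asymptotic distribution and main result

From now on $2\le q<\infty$. Let $\mathcal D$ be the set of unit vectors of $T_1\cup\dots\cup T_{q-1}$ orthogonal to $e_1$ and $e_2$. Define
$$U(w)=\sum_{k=3}^{2q-1}w_k^2+(w_{2q})_-^2,\qquad V(w)=\sup_{u\in\mathcal D}\langle w,u\rangle_+^2,\qquad\Lambda=\max(U,V).$$
An omitted argument is $W$. Each $T_r$ is invariant under translations by $e_1$ and $e_2$, so $M(0,w)=w_1^2+w_2^2+\Lambda(w)$.

The correction term involves
$$\lambda(w)=\Big(\frac{\sqrt{(2q)!}}{q!}\,(w_{2q})_-\Big)^{1/q},\qquad \Delta(w)=2\langle w,N(w)\rangle,$$
where
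$$N(w)=-q(q+2)\,\lambda(w)\left(\frac{w_{2q-1}\,e_{2q+1}}{\sqrt{2q(2q+1)}}+\frac{w_{2q}\,e_{2q+2}}{\sqrt{(2q+1)(2q+2)}}\right).$$
None of these functions depends on $w_1,w_2$. We also write their argument as $(\theta,w')$, with $\theta=(w_3,\dots,w_{2q})$ and $w'=(w_k)_{k>2q}$.

Let $\Theta$ be uniform on the half sphere $\{\|\theta\|=1,\ \theta_{2q}<0\}$ and independent of $W'$. Let $\rho$ be the density of $\chi^2_{2q-2}$. Set
$$G(y)=\mathbb E\big[\Delta(\Theta,W')\,1_{V(y\Theta,W')\le y^2}\big],\qquad g(x)=\tfrac12\,\rho(x)\,x^{(q+1)/(2q)}\,G(\sqrt x).\tag{4.1}$$

**Theorem 2.** *Under Assumption 1, let $2\le q<\infty$.*

(i) *$\Lambda_n$ converges in distribution to $\Lambda$, and (1.2) holds uniformly for $x$ in compact subsets of $(0,\infty)$.*

(ii) *The function $g$ is real analytic on $(0,\infty)$ and is not identically zero.*

(iii) *$n^{1/(2q)}\big(\Lambda_n-\Lambda(\widehat W)\big)$ converges in distribution to $\Delta\,1_{U>V}$, which is nonzero with positive probability.*

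Part (iii) gives the exact order of the remainder in the approximation by scores. The distribution function of $\Lambda$ is continuous, by Lemma 2 and because $\Lambda\ge W_3^2$. It is strictly increasing on $(0,\infty)$, because $W$ has full support for $|\cdot|_*$. Parts (i) and (ii) therefore give the lower bound on the level error.

**Corollary 1.** *Under the assumptions of Theorem 2, define $x_\alpha$ by $\mathbb P(\Lambda>x_\alpha)=\alpha$. For all $\alpha$ outside a set with no accumulation point in $(0,1)$,*
$$n^{1/(2q)}\big(\mathbb P(\Lambda_n>x_\alpha)-\alpha\big)\longrightarrow g(x_\alpha)\ne0 .$$

We shall use the following properties of $V$. The function $\sqrt V$ is sublinear and Lipschitz for $|\cdot|_*$. By (2.8), every $u\in T_1\cup\dots\cup T_{q-1}$ satisfies
$$u_{2q}\ge0,\qquad u_{2q+2}\ge0,\qquad |u_k|\le CB^{-k}u_{2q+2}\quad(k>2q+2).\tag{4.2}$$
In particular, for $\theta$ in the half sphere,
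$$V(\theta,0)\le1-\theta_{2q}^2<1=U(\theta,0).\tag{4.3}$$
By continuity, the event $\{U>V,\ W_{2q}<0\}$ has positive probability.

**Remark 1.** The scores used in [2, Sect. 4.3.1] all lie in $T_1$, so the variable proposed there is at most $V$. By (4.3), its law differs from that of $\Lambda$ for every $q\ge2$. For $q=2$, their variable is $V$, and the limit is $\max\{W_3^2+(W_4)_-^2,\,V\}$.

### 4.2. Expansion of the distribution function

The next proposition describes the model to second order. It is proved in Section 5.

**Proposition 4.** *Fix $R$, let $t\to0$, and put $\delta=t^{1/q}$. The following hold uniformly.*

(a) *Each point of $S/t$ of norm $|\cdot|$ at most $R$ is within $o(\delta)$ of $u+\delta N(u)$, for some $u\in T$ with $|u|\le R+1$.*

(b) *For each $u\in T$ with $|u|\le R$, the point $u+\delta N(u)$ is within $o(\delta)$ of $S/t$.*

For $\theta$ in the half sphere, introduce the closed convex sets
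$$K_\theta=\{w':V(\theta,w')\le1\},\qquad K=\{w':V(0,w')\le1\}.$$
The event in (4.1) is $\{W'\in yK_\Theta\}$. Sublinearity and (4.3) give
$$\tfrac12\theta_{2q}^2\,K\subset K_\theta\subset2K.\tag{4.4}$$
We also have
$$\mathbb P\big(V(y\theta,W')=y^2\big)=0\quad\text{for all }y>0.\tag{4.5}$$
To see this, let $w'$ be in the level set. By (4.3), there is a finitely supported rational vector $a$ such that $V(y\theta,w'-a)<y^2$. For a given $a$, convexity shows that such points $w'$ meet each line parallel to $a$ at most twice. They form a null set, and there are countably many $a$.

*Proof of Theorem 2 (i) and (iii).* Let $t=n^{-1/2}$ and $\delta=t^{1/q}$.

**Step 1.** By (4.2), $N$ vanishes on $T_1\cup\dots\cup T_{q-1}$. For bounded $u\in T_q$, the vector $N(u)$ is orthogonal to $u$, and so
$$F_w(u+\delta N(u))=F_w(u)+2\delta\langle w,N(u)\rangle+O(\delta^2).$$
Let $\hat u$ maximize $F_w$ on the half space $T_q$. Then $N(\hat u)=N(w)$ and $F_w(u)\le F_w(\hat u)-\|u-\hat u\|^2$ on $T_q$. Since $N$ is uniformly continuous on bounded sets, Proposition 4 gives
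$$M(t,w)-w_1^2-w_2^2=\max\{U(w)+\delta\Delta(w),V(w)\}+o(\delta),$$
uniformly on $|w|_*\le R$, for each $R$.

Put $\widetilde\Lambda=\max(U+\delta\Delta,V)$. Apply Proposition 1 with $\kappa=1/8$, together with (2.6) and (2.9). Outside an event of probability $O(1/n)$,
$$|\Lambda_n-\Lambda|+|\widetilde\Lambda-\Lambda|\le C\delta(1+|W|_*)^3,\tag{4.6}$$
$$\Lambda_n-\widetilde\Lambda=o(\delta)\quad\text{uniformly on }\{|W|_*\le R\}.\tag{4.7}$$
This proves convergence in distribution. On $\{W_{2q}\ge0\}$ we have $\Delta=0$. On $\{W_{2q}<0\}$ we have almost surely $\Delta\ne0$ and, by (4.5), $U\ne V$. Since $\Lambda(\widehat W)-\Lambda=o_{\mathbb P}(\delta)$, part (iii) follows.

**Step 2.** Conditionally on $W_{2q}<0$, we may write $(W_3,\dots,W_{2q})=\sqrt U\,\Theta$, where $U$ has density $\rho$ and is independent of $(\Theta,W')$. Then $\Delta=U^a\Delta_0$, with $a=(q+1)/(2q)<1$ and $\Delta_0=\Delta(\Theta,W')$.

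Given $(\Theta,W')$, the set $\{r\ge0:r+\delta r^a\Delta_0\le x\}$ is an interval $[0,x_\delta]$, with $x_\delta=x-\delta x^a\Delta_0+o(\delta)$. Hence
$$\mathbb P(\widetilde\Lambda>x)-\mathbb P(\Lambda>x)=\frac12\,\mathbb E\int_{x_\delta}^{x}1_{V(\sqrt r\,\Theta,W')\le x}\,\rho(r)\,dr .$$
The integral is bounded in absolute value by $C\delta|\Delta_0|$. By (4.5) and dominated convergence, the right side divided by $\delta$ tends to $g(x)$. The same holds along any sequence $x_n\to x>0$, so the convergence is locally uniform.

**Step 3.** Consider the event that exactly one of $\Lambda_n$ and $\widetilde\Lambda$ exceeds $x$. By (4.6) and Lemma 2, its part in $\{|W|_*>R\}$ has probability at most $C\delta e^{-cR^2}+O(1/n)$.

Fix $\beta>0$. For large $n$, (4.7) shows that its part in $\{|W|_*\le R\}$ is contained, up to probability $O(1/n)$, in
$$\{|V-x|\le\beta\delta\}\ \cup\ \{|U+\delta\Delta-x|\le\beta\delta,\ |W|_*\le R\}.$$
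The first set has probability $O(\beta\delta)$ by Lemma 2. So has the second, because $U$ has a locally bounded density, and $r+\delta r^a\Delta_0$ has derivative at least $1/2$ near $x$ when $|\Delta_0|\le CR$. Divide by $\delta$ and let $n\to\infty$, then $\beta\to0$, then $R\to\infty$. This proves (1.2). ∎

### 4.3. The correction does not vanish

*Proof of Theorem 2 (ii).* It suffices to prove both assertions for $G$.

**Step 1: $G$ takes negative values.** Let $\pi(y)=\mathbb P(W'\in yK)$. By (4.2), $W'\in yK$ as soon as
$$|W_{2q+1}|\le y\quad\text{and}\quad W_{2q+2}\le-C\sum_{k>2q+2}B^{-k}|W_k|.$$
Thus $\pi(y)\ge cy$ for small $y$. It follows that along some sequence $y\to0$,
$$\pi(2y)\le32\,\pi(y/8),\tag{4.8}$$
since otherwise $\pi(16^{-j})=O(32^{-j})$.

For $z\in\mathcal Z$, the vector $\sum_{k\ge2q-1}z^ke_k/\sqrt{k!}$ belongs to $T_{q-1}$, is orthogonal to $e_1,e_2$, and has norm $O(|z|^{2q-1})$. On $\{W'\in2yK\}$ we therefore have
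$$\frac{z^{2q+1}W_{2q+1}}{\sqrt{(2q+1)!}}+\frac{z^{2q+2}W_{2q+2}}{\sqrt{(2q+2)!}}\le Cy|z|^{2q-1}+C|z|^{2q+3}|W'|_* .$$
Take $z=\pm y^{1/4}$, with the sign of $W_{2q+1}$. On the same event this gives
$$|W_{2q+1}|+(W_{2q+2})_+\le Cy^{1/4}(1+|W'|_*).\tag{4.9}$$

By the definition of $\Delta$,
$$\Delta(\Theta,W')\le-c\,|\Theta_{2q}|^{1+1/q}(W_{2q+2})_-+C\big(|W_{2q+1}|+(W_{2q+2})_+\big).$$
Integrate over $\{W'\in yK_\Theta\}$. In the first term, keep only $|\Theta_{2q}|\ge1/2$ and use the left inclusion in (4.4). In the second, use the right inclusion and (4.9). The event $\{|W'|_*>\log(1/y)\}$ contributes $o(y)$, because $|W'|_*$ has Gaussian tails. We obtain
$$G(y)\le-c\,\mathbb E\big[(W_{2q+2})_-1_{W'\in(y/8)K}\big]+Cy^{1/4}\log(1/y)\,\pi(2y)+o(y).$$

By (4.2), both factors inside the expectation are nonincreasing in $W_{2q+2}$. Given the other coordinates, they therefore have nonnegative covariance, and the expectation is at least $c\,\pi(y/8)$. Along the sequence (4.8),
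$$G(y)\le-(c-o(1))\,\pi(y/8)<0 .$$

**Step 2: $G$ is analytic.** Let $\mu_\theta$ be the gauge of $K_\theta$, so that $G(y)=\mathbb E[\Delta_0\,1_{\mu_\Theta(W')\le y}]$. For $m\ge2$, obtain $W^{(m)}$ from $W'$ by keeping its first $m$ coordinates and setting the others to zero. Put $G_m(y)=\mathbb E[\Delta_0\,1_{\mu_\Theta(W^{(m)})\le y}]$.

The function $\Delta(\theta,\cdot)$ is linear and involves only the first two coordinates of $W'$. Polar coordinates in $\mathbb R^m$ give
$$G_m(y)=\mathbb E\Big[\Delta(\Theta,\omega)\int_0^{y/\mu_\Theta(\omega)}c_m\,r^me^{-r^2/2}\,dr\Big].$$
Here $\omega$ is uniform on the unit sphere, $c_mr^{m-1}e^{-r^2/2}$ is the $\chi_m$ density, and the integral is constant in $y$ if $\mu_\Theta(\omega)=0$. In the sector $|\arg r|<\pi/6$ we have $|e^{-r^2/2}|\le e^{-|r|^2/4}$. Hence $G_m$ extends holomorphically to this sector, with $|G_m|\le C2^m$.

By (4.4), $\mu_\theta$ is Lipschitz for $|\cdot|_*$ with constant $C\theta_{2q}^{-2}$. For a compact interval $I\subset(0,\infty)$, it follows that
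$$\int_I|G-G_m|\le C\,\mathbb E\Big[|\Delta_0|\min\big(1,\Theta_{2q}^{-2}|W'-W^{(m)}|_*\big)\Big]\le C_BB^{-m/4}.\tag{4.10}$$
We used $\min(1,a)\le a^{1/4}$ and $\mathbb E|\Theta_{2q}|^{-1/2}<\infty$. Neither $G$ nor $G_m$ depends on $B$, so (4.10) holds for every $B\ge8$.

Let $\Phi_m(y)=\int_1^yG_m$. The difference $\Phi_{m+1}-\Phi_m$ is $O(2^m)$ on bounded parts of the sector and $O(B^{-m/4})$ on $[1,2]$. On any compact subset of the sector, the two-constants theorem bounds it by $C_B\,2^{m(1-\vartheta)}B^{-m\vartheta/4}$, where $\vartheta>0$ depends only on that subset. This is summable for large $B$.

Thus $\Phi_m$ converges locally uniformly to a holomorphic function, which equals $\int_1^yG$ on $(0,\infty)$ by (4.10). Since $G$ is continuous by (4.5), it is analytic. ∎

## 5. Proofs

**Proof of Proposition 1.** Put $a=\kappa/5$. Choose an even integer $p$ with $a(p-2)\ge2$, and take $B\ge\max(8,2\sqrt{2p})$.

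*Localization in $s$.* The parameter set is compact for the weak topology, and $\log p_{\eta,s}(x)$ is continuous in the parameter and bounded in absolute value by $C(1+x^2)$. If $s\ne0$ then $p_{\eta,s}\ne\varphi$, because a compactly supported $\eta$ cannot have characteristic function $e^{-st^2/2}$. As in Wald's consistency proof, cover $\{|s|\ge s_0\}$ by finitely many sets on which $\mathbb E\sup\log(p_{\eta,s}/\varphi)(X_1)<0$. By Chebyshev's inequality, $\ell_n<0$ on all of them with probability $1-O(1/n)$. We may thus maximize over $S$.

*Quadratic expansion.* Let $A=\sum_kB^{-k}|e_k|$, and let $\mathbb P_n$ be the empirical measure. Hypercontractivity gives $\|e_k\|_{L^{2p}}\le(2p)^{k/2}$. By the Minkowski and Marcinkiewicz–Zygmund inequalities, the variables
$$A(X_i),\qquad|\widehat W|_*,\qquad\sqrt n\sum_{k,l}B^{-k-l}\,|\mathbb P_n(e_ke_l)-1_{k=l}|$$
are bounded in $L^p$. With probability $1-O(1/n)$, all of them are at most $n^a$. Lemma 1 then gives, uniformly on $S$,
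$$\max_i|v(X_i)|\le Cn^a\|v\|,\qquad\mathbb P_nv^2=\|v\|^2\big(1+O(n^{a-1/2})\big).$$
Use the inequality $\log(1+x)\le x-x^2/(2+2x_+)$. If $\ell_n\ge0$, it gives $\|v\|\le Cn^{a-1/2}(1+n^a\|v\|)$, and hence $\|v\|\le Cn^{a-1/2}$. The same bound holds if $F_{\widehat W}(\sqrt n\,v)\ge0$. In this range, Taylor's formula gives
$$2\ell_n(\eta,s)=F_{\widehat W}(\sqrt n\,v)+O(n^{4a-1/2}).$$
Thus $2\sup\ell_n=M(n^{-1/2},\widehat W)+O(n^{4a-1/2})$. The argument is the same for $S^0$.

*Coupling.* We use Zaitsev's theorem [15, Th. 1.1], in the following form given by Strassen's theorem. Consider a sum of independent centered vectors in $\mathbb R^m$, each of Euclidean norm at most $\tau$. For any $x>0$, it can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $C_0m^3\exp(-x/(C_0m^3\tau))$, where $C_0$ is absolute.

Take $m=\lceil\log n\rceil$, $x=n^{2a-1/2}$ and $\tau=2n^{a-1/2}$. Apply the theorem to the vectors $n^{-1/2}(Y_i-\mathbb EY_i)$, where
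$$Y_i=\big(B^{-k}e_k(X_i)\big)_{k\le m}\,1_{A(X_i)\le n^a}.$$
Since $\mathbb E[A^21_{A>n^a}]=O(n^{-2})$, truncation changes the mean and the covariance by $O(n^{-2})$. It therefore changes the square root of the covariance by $O(1/n)$. The coordinates $k>m$ contribute $O(n^{-2})$ to $\mathbb E|\widehat W|_*$ and to $\mathbb E|W|_*$.

We obtain $|\widehat W-W|_*\le n^{3a-1/2}$ with probability $1-O(1/n)$. Replacing $\widehat W$ by $W$ then changes $M$ by $O(n^{4a-1/2})$. ∎

**Proof of Lemma 2.** We condition on the maximizer, as in the anti-concentration argument of [4]. Let $Z=\sup_{\mathcal D}\langle W,d\rangle$. We claim that, for bounded $y$ and all $\tau,j\ge0$,
$$\mathbb P(|Z-y|\le\tau,\ |W|_*\ge j)\le C\tau\,\mathbb P(|W|_*\ge j-C).\tag{5.1}$$
We may assume $\tau\le1$ and, by approximation, that $\mathcal D$ is finite. The maximizer is then almost surely unique.

For $d\in\mathcal D$, write $W=\xi d+W^\perp$ with $\xi=\langle W,d\rangle$ independent of $W^\perp$. The vector $d$ is the maximizer exactly when $\xi\ge\zeta_d$, for some function $\zeta_d$ of $W^\perp$. Since $|d|_*\le1$, the corresponding part of the event in (5.1) is contained in
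$$\{|\xi-y|\le\tau\}\cap\{\zeta_d\le y+1,\ |W^\perp|_*\ge j-C\}.$$
By independence, this has probability at most $C\tau$ times that of the same intersection with $\{y+1\le\xi\le y+2\}$ as first event. On the latter intersection, $d$ is the maximizer and $|W|_*\ge j-C$, with a larger $C$. Summing over $d$ proves (5.1).

Now split according to $j\le|W|_*<j+1$, apply (5.1) with $C\tau(j+2)^3$ in place of $\tau$, and sum using the Gaussian tails of $|W|_*$. ∎

The two remaining proofs use a perturbed quadrature. The $r$-point Gauss–Hermite rule has positive weights and distinct nodes. It matches the Gaussian moments up to order $2r-1$ and gives $H^1_{2r}$ the integral $-r!$. The map from weights and nodes to moments of orders $0,\dots,2r-1$ is locally invertible, its Jacobian being a confluent Vandermonde determinant times the product of the weights. Rescaling by $\sqrt s$ gives the following.

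> **(Q)** Let $s\downarrow0$, and let $m_0,\dots,m_{2r-1}$ be $O(s^r)$. There is a positive measure $\eta'$ with $r$ atoms, all $O(\sqrt s)$, such that $\eta'(1)=1+m_0$ and $\eta'(H_k^s)=m_k$ for $1\le k<2r$. It depends continuously on the data, and $\eta'(H^s_{2r})=-r!\,s^r(1+o(1))$.

**Proof of Proposition 3.** Let $u=\lim v(\eta,s)/t$ along a sequence $t\to0$. We pass to subsequences freely. Since $h_k=L(z^k)+O(|s|t)$, the functionals $L/t$ converge on polynomials to a functional $\ell$ with $\ell(z^k)=\sqrt{k!}\,u_k$.

Assume that each $|s|^k/t$, $1\le k\le q$, has a limit in $[0,\infty]$, and let $r\le q$ be the first index for which it is finite. If $r\ge2$, then $s>0$ eventually, by Lemma 1. The measures $z^{2r}\eta/t$ have bounded mass, so they converge to some $\nu$. For every polynomial $f$,
$$\ell(z^{2r}f)=\nu(f)-b'f(0),\qquad b'=(2r-1)!!\,\lim s^r/t .$$
Thus $u$ has the form (2.8), except possibly for the number of atoms of $\nu$.

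List $q$ atoms of $\eta$, allowing zero weights, and assume that they converge. Let $m$ of them tend to $0$, and let $P$ be the monic polynomial with these roots. The other atoms have mass $O(t)$, so $\gamma(P^2)=O(t)$. This forces $m\ge1$. If $r\ge2$, it forces $m\ge r$, because $\gamma(P^2)\ge m!\,s^m$.

If $m>r$, then $\nu$ has at most $q-m+1\le q-r$ atoms, and $u\in T_r$. If $m=r$, the restriction $\nu'$ of $\nu$ to $\mathcal Z\setminus\{0\}$ has at most $q-r$ atoms, and $\ell(z^{2r}f)=\nu'(f)-b''f(0)$ for some $b''$. Since $P\to z^r$,
$$\ell(z^{2r})=\lim L(P^2)/t=\nu'(\mathcal Z)-\lim\gamma(P^2)/t .$$
Hence $b''\ge0$ whenever $s\ge0$, and again $u\in T_r$. When $s\equiv0$ we have $r=1$ and $b'=0$. In the case $m=1$ we then get $b''=-\nu(\{0\})\ge0$, so $b''=0$. This gives the corresponding inclusion for $T^0$.

Conversely, let $u$ be given by (2.8). As $T$ is closed, we may assume that $\nu(\{0\})=0$, and that $b>0$ if $r\ge2$. Define $s$ by $r!\,s^r=tb\sqrt{(2r)!}$, and put $\eta=tz^{-2r}\nu+\eta'$. Choose $\eta'$ so that $\eta$ has mass one and $v_k=ta_k$ for $k<2r$. For $r\ge2$ this is done by (Q). For $r=1$ it is done with one atom at a point $O(t)$. In both cases
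$$\eta'(H_{2r}^s)=-r!\,s^r+o(t),\qquad\eta'(H_k^s)=o(t)\quad(k>2r).$$
Thus $v/t\to u$ coordinatewise. The proof of Lemma 1 uses only $h_1,\dots,h_{2q}$, so $v/t$ is bounded and converges in norm. For $r=1$ and $b=0$, the construction has $s=0$, which settles $T^0$. ∎

**Proof of Proposition 4.** Fix $\beta>0$.

**Step 1.** Suppose that $v(\eta,s)\in S$ satisfies $|v|=O(t)$ and $s\ge\beta\delta$. Let $\bar u$ be the projection of $v/t$ on the first $2q$ coordinates. We show that, uniformly,
$$\lambda(\bar u)=s/\delta+o(1),\qquad v/t=\bar u+\delta N(\bar u)+o(\delta).\tag{5.2}$$

By Lemma 1, $s^q\asymp t$. Let $P=H_q^s+\sum_{k<q}c_kH_k^s$ have its roots in $\mathcal Z$ and vanish on the support of $\eta$. By orthogonality,
$$k!\,s^kc_k=\gamma(PH_k^s)=-L(PH_k^s)=O(s^q),$$
so $c_k=O(s^{q-k})$. The roots of $P$ are therefore $O(\sqrt s)$. This implies
$$B^k|v_k|\le(C\sqrt s)^k,\tag{5.3}$$
and the coordinates $k\ge2q+3$ contribute $o(t\delta)$ to $|v|$.

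Now expand $\eta(PH_j^s)=0$ for $j=q-1,q,q+1,q+2$. Use $h_0=1$, $h_k=O(s^q)$ for $1\le k\le 2q+2$, and the product formula
$$H_i^sH_j^s=\sum_l\binom il\binom jl\,l!\,s^lH^s_{i+j-2l}.$$
This gives
$$\begin{aligned}
h_{2q-1}+(q-1)!\,s^{q-1}c_{q-1}&=O(s^{q+1}),\\
h_{2q}+q!\,s^q&=O(s^{q+1}),\\
h_{2q+1}+q(q+1)s\,h_{2q-1}+c_{q-1}h_{2q}&=O(s^{q+2}),\\
h_{2q+2}+q(q+2)s\,h_{2q}+c_{q-1}h_{2q+1}&=O(s^{q+2}).
\end{aligned}$$
The second line is the first assertion of (5.2), and it shows that $\bar u\in T_q$. The first two lines give $c_{q-1}h_{2q}=qs\,h_{2q-1}+O(s^{q+2})$. The last two then become
$$h_{k+2}=-q(q+2)\,s\,h_k+O(s^{q+2}),\qquad k=2q-1,\ 2q .$$
This proves (5.2).

**Step 2.** Let $u$ belong to $T$ or to $S/t$, with $|u|\le R$ and $\lambda(u)\le\beta$. By (2.5), $d_u(\tau)=O(\delta)$ for all $\tau\le t$. For small $t$, a point $v(\eta,s)/\tau$ of $S/\tau$ nearest to $u$ thus satisfies $\lambda(v/\tau)\le2\beta$. Step 1 at scale $\tau$ gives $s\le3\beta\tau^{1/q}$, and Lemma 1 gives $s\ge-C_R\tau$. Integrating (2.7), we obtain
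$$|d_u(t)-\operatorname{dist}(u,T)|\le C_R(\beta\delta+t).$$
Moreover $|N|\le C_R\beta$ at all points within $O(\delta)$ of $u$. For such $u$, assertions (a) and (b) therefore hold with error $C_R\beta\delta+o(\delta)$, where $C_R$ does not depend on $\beta$.

**Step 3.** Let now $|u|\le R$ and $\lambda(u)>\beta$. If $u=v(\eta,s)/t\in S/t$, then
$$h_{2q}=L(z^{2q})+O(|s|t)\ge-C|s|^q-o(t).$$
Hence $|s|\ge c\beta\delta$. Since $s\ge-C_Rt$, it follows that $s>0$ for small $t$. Step 1, with $c\beta$ in place of $\beta$, gives (a).

If $u\in T$, then $u\in T_q$ by (4.2). For $s\in[\delta\lambda(u)/2,\,2\delta\lambda(u)]$, (Q) provides $\eta\in\mathcal G_q$, continuous in $s$, such that $v_k=tu_k$ for $k<2q$. Its atoms are $O(\sqrt s)$, so (5.3) holds and $|v|=O(t)$. By the first part of (5.2) and the intermediate value theorem, some $s$ gives $\lambda(\bar u)=\lambda(u)$, that is, $\bar u=u$. The second part of (5.2) then gives (b).

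Since $\beta$ is arbitrary, the proposition follows. ∎
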